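# MAXIMAL ε-MONOTONICITY, CYCLIC ε-MONOTONICITY AND CONVEXITY

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex function, limiting Fréchet ε-subdifferential, maximal ε-monotonicity, cyclic monotonicity, Rockafellar's theorem, Asplund spaces, locally uniformly rotund norms.

## 1. INTRODUCTION

Rockafellar's theorem [1] on subdifferentials in Banach spaces has two halves. The subdifferential of a proper convex lower semicontinuous function is maximal monotone and cyclically monotone. Conversely, every operator with these two properties is such a subdifferential.

Jofré, Luc and Théra [2] studied what remains of the link between convexity and monotonicity when errors proportional to $\varepsilon\|x-y\|$ are allowed. They introduced the limiting Fréchet ε-subdifferential $\hat\partial_\varepsilon f$ and related its ε-monotonicity to the ε-convexity of $f$ ([2], Propositions 3.6 and 3.7). They then extended the first half of Rockafellar's theorem: if $f$ is proper, convex and lower semicontinuous, then $\hat\partial_\varepsilon f$ is maximal ε-monotone ([2], Proposition 3.10).

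The relation between approximate convexity and approximate monotonicity was developed by Luc, Ngai and Théra [3], Daniilidis and Georgiev [4], and Ngai and Penot [5]. Work on maximality has mostly concerned the enlargement $A+\varepsilon B^*$ of a given monotone operator $A$, as in Oettli and Théra [6]. For maximal monotone $A$, the maximal ε-monotonicity of all these enlargements amounts to regularity in the sense of Verona and Verona [7, 8]. It holds for subdifferentials and in reflexive spaces, and it fails for operators on $c_0$ recently constructed by Yang [9]. For the larger class of premonotone operators, see Alizadeh *et al.* [10].

As for the second half, the closest result known to us is due to Rolewicz [11]. It shows that an approximately cyclically monotone operator is contained in an approximate subdifferential of some function. For $\varepsilon=0$ this function is a supremum of affine functions, hence convex. For $\varepsilon>0$ it is a supremum of concave functions, and it need not be convex.

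In this paper we show that maximality forces convexity under suitable hypotheses. This turns the maximality theorem of [2] into a characterization. Let $X$ be an Asplund space and let $T$ be an operator such that the convex hull of its domain has nonempty relative interior. Suppose that the domain is bounded or that the dual norm is weak* locally uniformly rotund. We prove (Theorem 3.2) that $T=\hat\partial_\varepsilon f$ for a proper convex lower semicontinuous $f$ if and only if $T$ is maximal ε-monotone and cyclically ε-monotone. Thus two approximate conditions, for a single $\varepsilon>0$, give exact convexity. In a Euclidean space the result applies to every operator. A simpler characterization, which uses a stronger, local form of maximality, holds for all operators in all Asplund spaces (Proposition 3.8).

The last section shows that the hypotheses on the domain and the norm, which are not needed for $\varepsilon=0$, cannot be omitted. Every Banach space of dimension at least two has an equivalent norm for which Theorem 3.2 fails with full domain. In every infinite dimensional Banach space, with any norm, it fails for an operator with relatively compact domain. We do not settle whether the Asplund hypothesis is necessary, nor do we determine the exact class of admissible norms.

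## 2. THE GLOBAL ε-SUBDIFFERENTIAL: DEFINITION AND BASIC PROPERTIES

In what follows $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $\varepsilon>0$. An operator $T:X\rightrightarrows X^*$ is identified with its graph. Its domain and range are $D(T)$ and $R(T)$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{Dom}f$. We write $\partial^{\rm Fen}f(x)$ for the subdifferential of convex analysis, and put
$$\partial^F_\varepsilon f(x):=\Big\{x^*\ \Big|\ \liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$
The same formula with $\varepsilon=0$ gives the Fréchet subdifferential $\partial^Ff(x)$. The set $\hat\partial_\varepsilon f(x)$ consists of the weak* limits of sequences $x_n^*\in\partial^F_\varepsilon f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. All subdifferentials are empty outside $\operatorname{Dom}f$.

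*Definition 2.1.* Two pairs $(x,x^*)$ and $(y,y^*)$ are *ε-related* if
$$\langle x^*-y^*,x-y\rangle\ge-2\varepsilon\|x-y\|.$$
An operator is *ε-monotone* if any two of its pairs are ε-related. It is *maximal ε-monotone* if, in addition, it contains every pair that is ε-related to all its pairs. It is *cyclically ε-monotone* if
$$\sum_{i=0}^n\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon\sum_{i=0}^n\|x_{i+1}-x_i\|$$
for all finite families $(x_0,x_0^*),\dots,(x_n,x_n^*)$ of its pairs, where $x_{n+1}=x_0$.

Taking $n=1$ shows that cyclic ε-monotonicity implies ε-monotonicity. The *global ε-subdifferential* of $f$ is
$$\partial^G_\varepsilon f(x):=\{x^*\mid f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\|\ \text{ for all }y\in X\}.$$
It is contained in $\hat\partial_\varepsilon f(x)$. Summing the defining inequalities shows that $\partial^G_\varepsilon f$ is cyclically ε-monotone for every $f$. By the Hahn–Banach theorem, for $x\in\operatorname{Dom}f$,
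$$a+\varepsilon B^*\subset\partial^G_\varepsilon f(x)\iff f(y)\ge f(x)+\langle a,y-x\rangle\ \text{ for all }y\in X.\tag{2.1}$$

The next result is from [2] (Propositions 2.3 and 3.10). We recall a short proof, valid in every Banach space, which will be used again.

PROPOSITION 2.2. If $f$ is proper, convex and lower semicontinuous, then
$$\hat\partial_\varepsilon f=\partial^G_\varepsilon f=\partial^{\rm Fen}f+\varepsilon B^*,$$
and this operator is maximal ε-monotone.

*Proof.* Convexity and the Moreau–Rockafellar sum rule give $\partial^F_\varepsilon f=\partial^G_\varepsilon f=\partial^{\rm Fen}f+\varepsilon B^*$. Weak* convergent sequences are bounded, so the inequality defining $\partial^G_\varepsilon f$ passes to the limit. Hence $\hat\partial_\varepsilon f=\partial^G_\varepsilon f$.

Let $(x,x^*)$ be ε-related to all pairs of this operator. Take $y^*\in\partial^{\rm Fen}f(y)$ and $b\in\partial^{\rm Fen}\|\cdot-x\|(y)$. Testing with $(y,y^*-\varepsilon b)$ gives $\langle y^*+\varepsilon b-x^*,y-x\rangle\ge0$. Thus $(x,x^*)$ is monotonically related to $\partial^{\rm Fen}(f+\varepsilon\|\cdot-x\|)$. By [1], $x^*\in\partial^{\rm Fen}f(x)+\varepsilon B^*$. ■

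We shall use the following known facts. In the first three, $X$ is an Asplund space. They go back to Fabian, to Zagrodny, and to Correa, Jofré and Thibault, respectively; see [12], Sections 2.2 and 3.2, for these versions. The fourth is the Brøndsted–Rockafellar theorem [13].

* (F1) If $f$ is lower semicontinuous and $x\in\operatorname{Dom}f$, there are $x_n\to x$ with $f(x_n)\to f(x)$ and $\partial^Ff(x_n)\ne\emptyset$.
* (F2) If $f$ is locally Lipschitz on an open convex set $\Omega$ and $x,y\in\Omega$, then $f(y)-f(x)\le\sup\{\langle z^*,y-x\rangle\mid z\in\Omega,\ z^*\in\partial^Ff(z)\}$.
* (F3) A proper lower semicontinuous function whose Fréchet subdifferential is monotone is convex.
* (F4) Let $f$ be proper, convex and lower semicontinuous, and let $\delta>0$. If $f\ge f(x_0)+\langle x_0^*,\cdot-x_0\rangle-\delta$, there is $(x,x^*)\in\partial^{\rm Fen}f$ with $\|x-x_0\|\le\sqrt\delta$ and $\|x^*-x_0^*\|\le\sqrt\delta$.

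Dividing operators and functions by $\varepsilon$, we may take $\varepsilon=1$ in the proofs. By a *cone with slope* $w^*$ we mean a function $c(y)=\beta+\langle w^*,y-w\rangle-\|y-w\|$, where $\beta\in\mathbb R$ and $w\in X$. The triangle inequality gives
$$c(y')\ge c(y)+\langle w^*,y'-y\rangle-\|y'-y\|\qquad\text{for all }y,y'\in X.\tag{2.2}$$
A supremum $g$ of cones is lower semicontinuous. Averaging (2.2), we find that for every convex combination $y=\sum\lambda_iy_i$,
$$g(y)\le\sum\lambda_i\big(g(y_i)+\|y_i-y\|\big).\tag{2.3}$$
In particular, $\operatorname{Dom}g$ is convex.

LEMMA 2.3. Let $g$ be the supremum of a nonempty family of cones, and suppose $\Omega:=\operatorname{Int}\operatorname{Dom}g\ne\emptyset$. Then $g$ is locally Lipschitz on $\Omega$, and $\partial^G_1g$ has nonempty values on $\Omega$. Moreover,
$$g(y)=\lim_{s\downarrow0}g((1-s)y+sz)\qquad\text{for }y\in\operatorname{Dom}g,\ z\in\Omega.\tag{2.4}$$

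*Proof.* By Baire's theorem, $g$ is bounded above on some ball in $\Omega$. By (2.3), it is then bounded above near each point of $\Omega$. It is also bounded below on bounded sets.

Suppose $|g|\le M$ on $z+2rB$, and let $y\in z+rB$. Choose cones $c_n\le g$, with slopes $w_n^*$, such that $c_n(y)\to g(y)$. By (2.2), $M\ge c_n(y)+r\|w_n^*\|-r$. Hence $(w_n^*)$ has a weak* cluster point of norm at most $1+2M/r$. By (2.2) again, this point belongs to $\partial^G_1g(y)$. Consequently $g$ is Lipschitz on $z+rB$ with constant $2+2M/r$.

Finally, (2.4) follows from (2.3) and lower semicontinuity. ■

The following lemma is Rockafellar's integration argument with an error term; compare Rolewicz [11].

LEMMA 2.4. Let $T$ be maximal 1-monotone and cyclically 1-monotone. There is a proper function $g$ such that
$$T=\partial^G_1g,\qquad g(y)=\sup_{(w,w^*)\in T}\{g(w)+\langle w^*,y-w\rangle-\|y-w\|\}\quad\text{for all }y\in X.\tag{2.5}$$

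*Proof.* By maximality, $T$ is nonempty. Fix $(x_0,x_0^*)\in T$ and put
$$g(y):=\sup\sum_{i=0}^n\big(\langle x_i^*,x_{i+1}-x_i\rangle-\|x_{i+1}-x_i\|\big).$$
Here $x_{n+1}=y$, and the supremum is over $n\ge0$ and $(x_1,x_1^*),\dots,(x_n,x_n^*)\in T$. Cyclic 1-monotonicity gives $g(x_0)=0$.

Appending $(w,w^*)\in T$ to a chain gives $g(y)\ge g(w)+\langle w^*,y-w\rangle-\|y-w\|$. With $y=x_0$, this shows that $g(w)$ is finite. Hence $T\subset\partial^G_1g$, and equality holds by maximality. The first $n$ terms of each chain have sum at most $g(x_n)$, which proves the second formula. ■

## 3. MAXIMAL ε-MONOTONICITY AND CONVEXITY

*Definition 3.1.* The dual norm is *weak\* locally uniformly rotund* (weak* LUR) if the conditions
$$\|x^*\|=1,\qquad\limsup\|x_n^*\|\le1,\qquad\|x^*+x_n^*\|\to2$$
imply that $x_n^*\to x^*$ in the weak* topology.

This holds when $X$ is a Hilbert space, an $L^p$ space with $1<p<\infty$, or a finite dimensional space with a smooth norm. Every reflexive space, and every space with separable dual, has an equivalent norm with this property (see [14]). Below, the relative interior of a convex set is taken in its closed affine hull.

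THEOREM 3.2. Let $X$ be an Asplund space and $\varepsilon>0$. Let $T:X\rightrightarrows X^*$ be such that $\operatorname{conv}D(T)$ has nonempty relative interior. Assume one of the following:

* (H1) the dual norm is weak* LUR;
* (H2) $D(T)$ is bounded.

Then the following are equivalent:

* (a) $T=\hat\partial_\varepsilon f$ for a proper convex lower semicontinuous function $f$;
* (b) $T$ is maximal ε-monotone and cyclically ε-monotone.

The function $f$ in (a) is unique up to an additive constant.

The main task is to show that the function $g$ of Lemma 2.4 is convex. By (2.1), this amounts to finding balls of radius one inside sufficiently many values of $T$.

### 3.1. *The values of a maximal global subdifferential*

In this subsection $X$ is Asplund, $T$ is maximal 1-monotone, $g$ satisfies (2.5), and $\Omega:=\operatorname{Int}\operatorname{Dom}g$ is nonempty. For $z\in\operatorname{Dom}g$ and $q\in X^*$, put
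$$\Gamma_z(q):=\sup_{y\in\operatorname{Dom}g}\{g(z)+\langle q,y-z\rangle-\|y-z\|-g(y)\}.$$
The function $\Gamma_z$ is nonnegative, convex and weak* lower semicontinuous. It vanishes exactly on $T(z)$. Its effective domain is the convex set
$$K:=\{q\in X^*\mid g+\|\cdot\|-q\text{ is bounded below}\}.$$
This set does not depend on $z$, so $R(T)\subset K$.

LEMMA 3.3. Let $z\in\operatorname{Dom}g$ and $q\notin T(z)$. There are $w^*\in R(T)$ and a unit vector $d\in X$ such that
$$\langle q-w^*,d\rangle>2,\qquad\langle k-w^*,d\rangle\le2\ \text{ for all }k\in T(z),\qquad\Gamma_z(w^*)\le\Gamma_z(q).$$

*Proof.* By maximality, some $(w,w^*)\in T$ satisfies $\langle q-w^*,w-z\rangle>2\|w-z\|$. The first two assertions hold with $d:=(w-z)/\|w-z\|$.

For the third we may assume that $\Gamma_z(q)$ is finite. Then
$$\begin{aligned}g(w)&\ge g(z)+\langle q,w-z\rangle-\|w-z\|-\Gamma_z(q)\\&\ge g(z)+\langle w^*,w-z\rangle+\|w-z\|-\Gamma_z(q).\end{aligned}$$
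Since $w^*\in\partial^G_1g(w)$, for every $y$ we obtain
$$\begin{aligned}g(y)&\ge g(z)+\langle w^*,y-z\rangle+\|w-z\|-\|y-w\|-\Gamma_z(q)\\&\ge g(z)+\langle w^*,y-z\rangle-\|y-z\|-\Gamma_z(q).\qquad■\end{aligned}$$

Call $(z,a)\in\Omega\times X^*$ an *upper pair* if $-a\in\partial^F(-g)(z)$. Apply (F1) to $-g$ on small closed balls in $\Omega$, extended by $+\infty$. It follows that the first components of upper pairs are dense in $\Omega$.

LEMMA 3.4. Let $(z,a)$ be an upper pair. Then
$$K\cap(a+\operatorname{Int}B^*)\subset T(z)\subset K\cap(a+B^*).\tag{3.1}$$
Let $k\in T(z)$ and $q\in K\setminus T(z)$, and define the *exit point* $p$ by $[k,q]\cap T(z)=[k,p]$. Then $\|p-a\|=1$. If (H1) holds, then also $2a-p\in T(z)$.

*Proof.* Given $\eta>0$, choose $r>0$ such that $g(z+h)\le g(z)+\langle a,h\rangle+\eta r$ whenever $\|h\|=r$. The definition of $\Gamma_z$ gives
$$\|x^*-a\|\le1+\eta+\Gamma_z(x^*)/r\qquad\text{for all }x^*\in X^*.$$
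Therefore
$$\Gamma_z(x_n^*)\to0\quad\Longrightarrow\quad\limsup\|x_n^*-a\|\le1.\tag{3.2}$$
This proves the second inclusion in (3.1).

Now let $k,q,p$ be as in the statement, and put $q_n:=p+(q-p)/n$. Then $q_n\notin T(z)$, and $\Gamma_z(q_n)\le\Gamma_z(q)/n$ by convexity. Let $w_n^*$ and $d_n$ be given by Lemma 3.3 for $q_n$. Then $\Gamma_z(w_n^*)\to0$, so $\limsup\|a-w_n^*\|\le1$ by (3.2). On the other hand, $\|q_n-w_n^*\|>2$, $q_n\to p$ and $\|p-a\|\le1$. Hence
$$\|p-a\|=1,\qquad\|(p-a)+(a-w_n^*)\|\to2.$$
Under (H1) it follows that $w_n^*\to2a-p$ in the weak* topology. Lower semicontinuity then gives $\Gamma_z(2a-p)=0$, that is, $2a-p\in T(z)$.

It remains to prove the first inclusion in (3.1). The inequalities $\langle p-w_n^*,d_n\rangle\le2<\langle q_n-w_n^*,d_n\rangle$ imply $\langle q-p,d_n\rangle>0$. Hence $\langle q-w_n^*,d_n\rangle>2$, and so $\|q-a\|\ge1$. Since $T(z)\ne\emptyset$ by Lemma 2.3, this argument applies to every $q\in K\setminus T(z)$. ■

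### 3.2. *Convexity of the potential*

PROPOSITION 3.5. Under the assumptions of Subsection 3.1, suppose that (H1) or (H2) holds. Then $g$ is convex.

*Proof.* It is enough to show that, for every upper pair $(z,a)$,
$$g(y)\ge g(z)+\langle a,y-z\rangle\qquad\text{for all }y\in X.\tag{3.3}$$
Indeed, the supremum of these affine functions is then a convex minorant of $g$. It is locally bounded above on $\Omega$, hence continuous there, and it agrees with $g$ on a dense subset of $\Omega$. Thus $g$ is convex on $\Omega$. By (2.4), it is convex on $\operatorname{Dom}g$.

Suppose (H2) holds. Since $\Omega\subset D(T)$ and $\operatorname{Dom}g\subset\operatorname{cl}\Omega$, the set $\operatorname{Dom}g$ is bounded. Hence $K=X^*$. By (3.1) and closedness, $T(z)=a+B^*$, and (3.3) follows from (2.1).

From now on we assume (H1).

*Step 1: a reduction.* Suppose $K\subset T(z)$ for some upper pair $(z,a)$. Then $T$ is contained in the constant operator $a+B^*$, which is 1-monotone. By maximality the two operators coincide, and $g$ is affine by (2.1).

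We may therefore assume that $K\setminus T(z)\ne\emptyset$ for every upper pair. Lemma 3.4 then provides a point $p$ such that $p$ and $2a-p$ lie in $T(z)$. Hence
$$a\in T(z)\qquad\text{for every upper pair }(z,a).$$

*Step 2: the case where $K$ is bounded.* Let $\Delta$ be the diameter of $K$. Fix an upper pair $(z,a)$, and let $\rho\ge0$ be the largest number with $a+\rho B^*\subset T(z)$. By (2.1), it suffices to rule out $\rho<1$.

Suppose $\rho<1$ and let $0<\delta<1-\rho$. Choose $q\notin T(z)$ with $\|q-a\|<\rho+\delta$. Lemma 3.3 gives $w^*\in K$ and a unit vector $d$ such that
$$\langle k-a,d\rangle<\rho+\delta\ \text{ for all }k\in T(z),\qquad\langle w^*-a,d\rangle<\rho+\delta-2<-1.\tag{3.4}$$
In particular, $w^*\notin T(z)$ by (3.1).

Choose $k_0\in a+\rho B^*$ with $\langle k_0-a,d\rangle=-\rho$. Let $p=(1-s)k_0+sw^*$ be the exit point of $[k_0,w^*]$. Since $1=\|p-a\|\le\rho+s\Delta$, we have $s\ge(1-\rho)/\Delta$. Applying (3.4) to $2a-p\in T(z)$ gives
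$$\rho+\delta>\langle a-p,d\rangle\ge(1-s)\rho+s\ge\rho+\frac{(1-\rho)^2}{\Delta}.$$
This is false for small $\delta$. In the remaining steps, $K$ is unbounded.

*Step 3: for every upper pair, $T(z)$ is symmetric about $a$.* Let $k\in T(z)$, and choose $q_n\in K\setminus T(z)$ with $\|q_n\|\to\infty$. Let $p_n=(1-s_n)k+s_nq_n$ be the exit point of $[k,q_n]$. Since $\|p_n-k\|\le2$, we have $s_n\to0$. By convexity, $K$ contains
$$r_n:=\frac{(2a-p_n)+s_nq_n}{1+s_n}=a+\frac{1-s_n}{1+s_n}(a-k).$$
If $s_n=0$, then $r_n=2a-p_n\in T(z)$. If $s_n>0$, then $\|r_n-a\|<1$, so $r_n\in T(z)$ by (3.1). Passing to the limit gives $2a-k\in T(z)$.

*Step 4: the set $Q:=T(z)-a$ does not depend on the upper pair.* Let $(z',a')$ be another upper pair, and put $Q':=T(z')-a'$. Take $u\in Q$ with $\|u\|<1$. Let $\lambda$ be the largest number in $[0,1]$ with $\lambda u\in Q'$.

For $s\in(0,1)$, put $\mu:=(1-s)\lambda+s$. By Step 3, $K$ contains both points
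$$(1-s)(a'\pm\lambda u)+s(a\pm u)=a'+s(a-a')\pm\mu u.$$
For small $s$ they lie in $a'+\operatorname{Int}B^*$. Then (3.1) gives $s(a-a')\pm\mu u\in Q'$. Since $Q'$ is convex and symmetric, $\mu u\in Q'$. Hence $\mu\le\lambda$, which forces $\lambda=1$.

The elements of norm less than one are dense in $Q$, so $Q\subset Q'$. Exchanging the two pairs gives $Q=Q'$.

Now fix an upper pair $(z,a)$ and consider the linear subspace
$$L:=\{v\in X\mid g(y+tv)=g(y)+t\langle a,v\rangle\ \text{ for all }y\in X,\ t\in\mathbb R\}.$$

*Step 5: if $v\in X$ attains its maximum over $Q$ at a point $u_1$ with $\|u_1\|<1$, then $v\in L$.* Let $(z',a')$ be any upper pair. By (3.1) and Step 4, the point $a'+u_1$ is a local maximizer of $v$ on $K$. Since $K$ is convex, it is a global maximizer. Comparing the maximum values for two pairs, we obtain
$$\langle a',v\rangle=\langle a,v\rangle\qquad\text{for every upper pair }(z',a').\tag{3.5}$$
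By the symmetry of $Q$, the point $a-u_1$ minimizes $v$ on $K$. Thus $v$ is bounded on $K$, and hence on $R(T)$.

The cones in (2.5) therefore have a common Lipschitz constant along lines of direction $v$. It follows that $\operatorname{Dom}g$ and $\Omega$ are invariant under translation by $\mathbb Rv$. Apply (F2) to $-g$, in both directions along such a line, and use (3.5). This gives $g(y+tv)=g(y)+t\langle a,v\rangle$ for $y\in\Omega$. By (2.4), the identity extends to $\operatorname{Dom}g$. Elsewhere both sides are $+\infty$.

*Step 6: $B^*\cap L^\perp\subset Q$.* Otherwise, since $Q$ is closed, there is $u\in L^\perp\setminus Q$ with $\|u\|<1$. Define $u_0$ by $[0,u]\cap Q=[0,u_0]$. Let $\sigma$ be the support function on $X$ of the weak* compact convex set $Q$. Choose $\delta>0$ with $\sqrt\delta<1-\|u\|$.

The point $u_0+\delta(u-u_0)$ is not in $Q$. Hence there is $v_0\in X$ with
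$$\langle u_0,v_0\rangle\le\sigma(v_0)<\langle u_0,v_0\rangle+\delta\langle u-u_0,v_0\rangle.$$
Since $u-u_0=\tau u$ with $0<\tau\le1$, we may normalize $v_0$ so that $\langle u,v_0\rangle=1$. Then
$$\sigma\ge\langle u_0,\cdot\rangle\ge\sigma(v_0)+\langle u_0,\cdot-v_0\rangle-\delta.$$
By (F4), there are $v\in X$ and $u_1\in\partial^{\rm Fen}\sigma(v)$ with $\|v-v_0\|\le\sqrt\delta$ and $\|u_1-u_0\|\le\sqrt\delta$. Thus $u_1$ maximizes $v$ over $Q$, and $\|u_1\|<1$. Step 5 gives $v\in L$. But $\langle u,v\rangle\ge1-\sqrt\delta>0$, which contradicts $u\in L^\perp$.

*Step 7: conclusion.* Let $y\in X$, $v\in L$ and $u\in B^*\cap L^\perp$. By Step 6, $a+u\in\partial^G_1g(z)$. Writing the defining inequality at $y+v$, we get
$$g(y)\ge g(z)+\langle a,y-z\rangle+\langle u,y-z\rangle-\|y-z+v\|.$$
The supremum of $\langle u,y-z\rangle$ over $u$ and the infimum of $\|y-z+v\|$ over $v$ both equal $\operatorname{dist}(y-z,L)$. This proves (3.3). ■

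*Proof of Theorem 3.2.* Proposition 2.2 shows that (a) implies (b). By (2.1), the operator $T$ in (a) determines $\partial^{\rm Fen}f$. It therefore determines $f$ up to a constant [1].

Assume (b). We may suppose that $\varepsilon=1$ and $0\in D(T)$. Let $Y$ be the closed linear span of $D(T)$, and define
$$T_Y(y):=\{x^*|_Y\mid x^*\in T(y)\},\qquad y\in Y.$$
This operator is cyclically 1-monotone. It is also maximal 1-monotone. Indeed, if $(y,y^*)\in Y\times Y^*$ is 1-related to all its pairs, then every extension of $y^*$ to $X$ belongs to $T(y)$.

The space $Y$ is Asplund. It inherits (H1), when this holds for $X$, as one sees by taking norm-preserving extensions in Definition 3.1.

Let $g$ be the function on $Y$ given by Lemma 2.4 for $T_Y$. Its domain contains $\operatorname{conv}D(T)$, and so has nonempty interior in $Y$. By Proposition 3.5, $g$ is convex. Extend $g$ by $+\infty$ to a function $f$ on $X$. Then $T\subset\partial^G_1f=\hat\partial_1f$, and maximality gives equality. ■

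We also obtain a convexity criterion for a given function.

COROLLARY 3.6. Let $X$ be Asplund, let $\varepsilon>0$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with $\operatorname{Int}\operatorname{Dom}f\ne\emptyset$. Suppose that the dual norm is weak* LUR or that $\operatorname{Dom}f$ is bounded. Then $f$ is convex if and only if $\partial^G_\varepsilon f$ is maximal ε-monotone.

*Proof.* One implication is Proposition 2.2. For the other, let $T:=\partial^G_1f$ be maximal 1-monotone, and put
$$g(y):=\sup_{(w,w^*)\in T}\{f(w)+\langle w^*,y-w\rangle-\|y-w\|\}.$$
Then $g\le f$, with equality on $D(T)$, and $T\subset\partial^G_1g$. By maximality, (2.5) holds. Proposition 3.5 shows that $g$ is convex. In particular, $D(T)=D(\partial^{\rm Fen}g)$.

Let $y\in\operatorname{Dom}g$. By (F1), there are $y_n\in D(T)$ with $y_n\to y$ and $g(y_n)\to g(y)$. Hence $f(y)\le\liminf f(y_n)=g(y)$. Thus $f=g$. ■

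*Remark 3.7.* Proposition 3.7 of [2] assumes that the whole of $\hat\partial_\varepsilon f$ is ε-monotone, and concludes that $f$ is $2\varepsilon$-convex. Under that assumption convexity itself follows easily: since $\hat\partial_\varepsilon f\supset\partial^Ff+\varepsilon B^*$, the operator $\partial^Ff$ is monotone, and (F3) applies. This argument is not available in Corollary 3.6, because the values of $\partial^G_\varepsilon f$ need not contain any ball. For example, $f(x)=-\varepsilon|x|$ on $\mathbb R$ has $\partial^G_\varepsilon f\equiv\{0\}$.

### 3.3. *Local maximality*

Let us say that a nonempty ε-monotone operator $T$ is *maximal ε-monotone locally* if the following holds for every open convex set $U$ meeting $D(T)$: a pair in $U\times X^*$ which is ε-related to all pairs of $T\cap(U\times X^*)$ belongs to $T$. For $\varepsilon=0$, subdifferentials of proper convex lower semicontinuous functions on Banach spaces have this property (Fitzpatrick and Phelps [15], Verona and Verona [16]).

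PROPOSITION 3.8. Let $X$ be Asplund and $\varepsilon>0$. An operator $T$ equals $\hat\partial_\varepsilon f$ for a proper convex lower semicontinuous $f$ if and only if it is cyclically ε-monotone and maximal ε-monotone locally.

*Proof.* For necessity, repeat the proof of Proposition 2.2 with $y$ restricted to $U$, using [15, 16] in place of [1].

Conversely, let $\varepsilon=1$. Taking $U=X$ shows that $T$ is maximal 1-monotone. Let $g$ be given by Lemma 2.4, and let $a\in\partial^Fg(x)$.

We first check that $x\in D(T)$. Put $\psi(h):=g(x+h)-g(x)+\|h\|$, and let $h=\sum\lambda_ih_i$ be a convex combination. Apply (2.3) to $x+th=(1-t)x+\sum t\lambda_i(x+h_i)$, subtract $g(x)$, divide by $t$, and let $t\downarrow0$. We obtain
$$\sum\lambda_i\psi(h_i)\ge\langle a,h\rangle-\|h\|.$$
By the sandwich theorem, a continuous affine function lies between $\langle a,\cdot\rangle-\|\cdot\|$ and the convex hull of $\psi$. Since $\psi(0)=0$, this function is linear. It therefore belongs to $\partial^G_1g(x)=T(x)$.

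Now let $b\in X^*$ with $\|b\|<1$. On a small open ball $U$ about $x$, we have $g(y)\ge g(x)+\langle a+b,y-x\rangle-\|y-x\|$. For $(y,y^*)\in T$, we also have $g(x)\ge g(y)+\langle y^*,x-y\rangle-\|x-y\|$. Adding these inequalities and using local maximality gives $a+b\in T(x)$.

Thus $a+B^*\subset T(x)$. By (2.1), $\partial^Fg$ is monotone. Hence $g$ is convex by (F3), and $T=\hat\partial_1g$. ■

## 4. THE ROLE OF THE NORM AND OF THE DOMAIN

We first show that the alternative "(H1) or (H2)" cannot be removed from Theorem 3.2.

PROPOSITION 4.1. Let $\varepsilon>0$. Every Banach space of dimension at least two has an equivalent norm for which there is a maximal ε-monotone, cyclically ε-monotone operator with full domain whose values have empty interior. Such an operator is not $\hat\partial_\varepsilon f$ for any proper convex lower semicontinuous $f$.

*Proof.* Let $\varepsilon=1$, and first take $\mathbb R^2$ with the norm $|s|+|t|$. For $n\ge1$, put $t_n:=2^nn!$ and
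$$\varphi_n(s,t):=-ns+\Big(1-\frac1n\Big)t_n-\big||t|-t_n\big|,\qquad g:=\sup_n\varphi_n.$$
Since $\varphi_n(s,t)\le-ns-t_n/n+|t|$, the function $g$ is finite. It is convex in $s$ and 1-Lipschitz in $t$. Hence
$$T(s,t):=\big(\partial^{\rm Fen}g(\cdot,t)(s)+[-1,1]\big)\times\{0\}$$
is a nonempty subset of $\partial^G_1g(s,t)$. In particular, $T$ is cyclically 1-monotone.

Put $s_n:=2(1-1/n)t_n/n$. Then $\varphi_n(s_n,\pm t_n)=-t_n+t_n/n$. At the same two points,
$$\varphi_m\le2t_m-t_n\le-t_n+t_n/n\quad(m<n),\qquad\varphi_m\le t_n-t_m/m\le-t_n\quad(m>n).$$
Thus $\varphi_n$ attains the supremum there, and $(-n,0)\in T(s_n,\pm t_n)$.

Suppose $((s,t),(\alpha,\beta))$ is 1-related to all pairs of $T$. Then
$$(\alpha+n)(s_n-s)+\beta(\pm t_n-t)\le2|s_n-s|+2|\pm t_n-t|.$$
Dividing by $t_n$ and letting $n\to\infty$ gives $2\pm\beta\le2$, so $\beta=0$. Next, use the pairs of $T$ over the line $\mathbb R\times\{t\}$. Proposition 2.2, applied to $g(\cdot,t)$, gives $(\alpha,0)\in T(s,t)$. Hence $T$ is maximal.

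In general, write $X=\mathbb R^2\oplus Z$ with the equivalent norm $|s|+|t|+\|z\|$, and consider $(s,t,z)\mapsto T(s,t)\times B_{Z^*}$. This operator is cyclically 1-monotone. Its maximality follows by varying $(s,t)$ and $z$ separately. The last assertion follows from Proposition 2.2. ■

We turn to the relative interior assumption. Call $(S,g,\theta)$ a *configuration* if $0<\theta<1$, the set $S\subset X\times X^*$ is nonempty and bounded, $V:=D(S)$ is finite and affinely independent, and $g:V\to\mathbb R$ satisfies
$$g(w)\ge g(v)+\langle v^*,w-v\rangle-\theta\|w-v\|\qquad\text{for }(v,v^*)\in S,\ w\in V.\tag{4.1}$$
Such a set $S$ is cyclically 1-monotone. The next lemma enlarges $S$ so that the bounded pairs related to it are almost cyclically 1-monotone as well.

LEMMA 4.2. Let $X$ be infinite dimensional, let $(S,g,\theta)$ be a configuration, and let $M,\delta>0$. Put $\theta':=(1+\theta)/2$. There are a configuration $(S',g',\theta')$ and a function $\Phi:X\to\mathbb R$ such that
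$$S\subset S',\qquad V':=D(S')\subset\operatorname{conv}V+\delta B,$$
and the following holds. If $(x,q)$ and $(x',q')$ belong to $MB\times MB^*$ and are 1-related to all pairs of $S'$, then $\operatorname{dist}(x,\operatorname{conv}V')\le\delta$ and
$$\langle q,x'-x\rangle\le\Phi(x')-\Phi(x)+(2-\theta')\|x'-x\|+\delta.\tag{4.2}$$

*Proof.* Put
$$\Phi(y):=\sup_{(v,v^*)\in S}\{g(v)+\langle v^*,y-v\rangle-\theta\|y-v\|\}.$$
This function is Lipschitz, say with constant $\ell$, and it agrees with $g$ on $V$. As in (2.3), every convex combination $y=\sum\lambda_iy_i$ satisfies
$$\Phi(y)\le\sum\lambda_i\big(\Phi(y_i)+\theta\|y_i-y\|\big).\tag{4.3}$$
Choose $\rho>0$ with
$$\Big(\frac{M+\ell+4}{\theta'-\theta}+3M+3\ell+7\Big)\rho\le\delta.\tag{4.4}$$

Take a finite $\rho/2$-net of the compact set $\operatorname{conv}V$. Since $X$ is infinite dimensional, we can move its points one at a time, each by less than $\rho/4$, so that together with $V$ they form an affinely independent set $V'$. Put $P:=\operatorname{conv}V'$. Then $P\subset\operatorname{conv}V+(\rho/4)B$, and every point of $P$ is within $\rho$ of a point of $V'$.

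By affine independence and the Hahn–Banach theorem, for each $w\in V'$ there is $w^\sharp\in X^*$ with
$$\langle w^\sharp,z-w\rangle=\Phi(z)-\Phi(w)+\theta'\|z-w\|\qquad\text{for all }z\in V'.\tag{4.5}$$
Put $N:=M+2+\max_w\|w^\sharp\|$ and $\rho':=\rho/N$. Choose $\kappa$ with $\kappa\rho'>N(M+\max_w\|w\|)$. Define $g':=\Phi|_{V'}$ and
$$S':=S\cup\{(w,w^\sharp+u)\mid w\in V',\ u\in\kappa B^*,\ \langle u,z-w\rangle\le0\text{ for all }z\in V'\}.$$
The definition of $\Phi$ and (4.5) show that $(S',g',\theta')$ is a configuration.

Let $(x,q)$ be as in the statement. We claim that $\operatorname{dist}(x,P)\le\rho'$. Otherwise, some $u\in X^*$ of norm one satisfies $\langle u,x-z\rangle>\rho'$ for all $z\in P$. Let $w$ maximize $u$ on $V'$. Then $(w,w^\sharp+\kappa u)\in S'$, and therefore
$$\kappa\rho'<\kappa\langle u,x-w\rangle\le2\|w-x\|-\langle q-w^\sharp,w-x\rangle\le N\|w-x\|.$$
This contradicts the choice of $\kappa$.

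Choose $\bar x=\sum_{z\in V'}\lambda_zz\in P$ with $\|x-\bar x\|\le\rho'$, and put $m:=\sum\lambda_z\|z-\bar x\|$. Since $(x,q)$ is 1-related to $(w,w^\sharp)$,
$$\langle q-w^\sharp,w-\bar x\rangle\le2\|w-\bar x\|+\rho\qquad\text{for all }w\in V'.$$
Averaging (4.5) with the weights $\lambda_z$ and using (4.3), we deduce
$$\langle q,w-\bar x\rangle+\Phi(\bar x)-\Phi(w)-\theta m+\theta'\sum\lambda_z\|z-w\|\le2\|w-\bar x\|+\rho.\tag{4.6}$$

First take $w$ within $\rho$ of $\bar x$. Then $\sum\lambda_z\|z-w\|\ge m-\rho$, and (4.6) gives
$$(\theta'-\theta)m\le(M+\ell+4)\rho.\tag{4.7}$$
For arbitrary $w\in V'$, we have $\sum\lambda_z\|z-w\|\ge\|\bar x-w\|$. So (4.6) also gives
$$\langle q,w-\bar x\rangle\le\Phi(w)-\Phi(\bar x)+(2-\theta')\|w-\bar x\|+m+\rho.$$
The claim applies to $x'$ as well, so we may take $w$ within $2\rho$ of $x'$. Replacing $w$ by $x'$ and $\bar x$ by $x$ introduces an error of at most $3(M+\ell+2)\rho$. Now (4.2) follows from (4.7) and (4.4). ■

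THEOREM 4.3. Let $X$ be any infinite dimensional Banach space and $\varepsilon>0$. There is a maximal ε-monotone, cyclically ε-monotone operator $T$ with relatively compact domain which is not contained in $A+\varepsilon B^*$ for any monotone operator $A$. In particular, $T\ne\hat\partial_\varepsilon f$ for every proper convex lower semicontinuous $f$.

*Proof.* Let $\varepsilon=1$. By Dvoretzky's theorem [17], some plane in $X$ carries an inner product $(\cdot|\cdot)$ whose norm satisfies $|y|\le\|y\|\le1.05|y|$. Choose $u_1,u_2,u_3$ in this plane with $|u_i|=1$ and $u_1+u_2+u_3=0$. Let $u_i^*\in X^*$ extend $-1.1\,(u_i|\cdot)$. For $i\ne j$,
$$\langle u_i^*,u_j-u_i\rangle=1.65\le0.96\sqrt3\le0.96\|u_j-u_i\|.$$
Thus $S_0:=\{(u_i,u_i^*)\mid i=1,2,3\}$, $g_0:=0$ and $\theta_0:=0.96$ form a configuration.

Suppose that $S_0\subset A+B^*$. Then there are $a_i\in A(u_i)$ with $\langle a_i,u_i\rangle\le-1.1+1.05<0$. Hence
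$$\sum_{i<j}\langle a_i-a_j,u_i-u_j\rangle=3\sum_i\langle a_i,u_i\rangle<0,$$
so $A$ is not monotone. It therefore suffices to construct $T$ containing $S_0$.

For $n\ge1$, obtain $(S_n,g_n,\theta_n)$ from the preceding configuration by Lemma 4.2, with $M=n$ and $\delta=2^{-n}$. Then $\theta_n\uparrow1$, and $S:=\bigcup S_n$ is 1-monotone. Let $T$ be the set of pairs that are 1-related to all pairs of $S$. Then $S\subset T$.

Take $(x_0,q_0),\dots,(x_k,q_k)\in T$ and put $x_{k+1}=x_0$. For all large $n$, we may sum (4.2) around this cycle. The terms in $\Phi$ cancel, and we get
$$\sum_{i=0}^k\langle q_i,x_{i+1}-x_i\rangle\le(2-\theta_n)\sum_{i=0}^k\|x_{i+1}-x_i\|+(k+1)2^{-n}.$$
Letting $n\to\infty$ shows that $T$ is cyclically 1-monotone, hence 1-monotone. A pair that is 1-related to all of $T$ is 1-related to all of $S$, and so belongs to $T$. Thus $T$ is maximal.

Finally, let $P_n:=\operatorname{conv}D(S_n)$. For $j>n$ we have $P_j\subset P_n+2^{-n}B$. Every $x\in D(T)$ satisfies $\operatorname{dist}(x,P_j)\le2^{-j}$ for large $j$. Hence $\operatorname{dist}(x,P_n)\le2^{-n}$ for every $n$. Since each $P_n$ is compact, $D(T)$ is totally bounded. ■

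COROLLARY 4.4. Let $\varepsilon>0$. A Banach space is finite dimensional if and only if every maximal ε-monotone, cyclically ε-monotone operator on it with bounded domain equals $\hat\partial_\varepsilon f$ for a proper convex lower semicontinuous $f$.

*Proof.* Nonempty convex sets in finite dimensions have nonempty relative interior. Combine Theorem 3.2, under (H2), with Theorem 4.3. ■

*Remark 4.5.* For $\varepsilon=0$, it is enough to assume maximality among cyclically monotone operators [1]. This is false for $\varepsilon>0$, even in the Euclidean plane. There, Zorn's lemma extends the set $S_0$ above to an operator that is maximal among cyclically 1-monotone operators. This operator is not contained in $A+B^*$ for any monotone $A$. By Theorem 3.2, it is not maximal 1-monotone.

## REFERENCES

1. Rockafellar R. T., On the maximal monotonicity of subdifferential mappings. *Pacific J. Math.*, 1970, **33**, 209–216.
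2. Jofré A., Luc D. T. and Théra M., ε-subdifferential and ε-monotonicity. *Nonlinear Anal.*, 1998, **33**, 71–90.
3. Luc D. T., Ngai H. V. and Théra M., On ε-monotonicity and ε-convexity. *Calculus of Variations and Differential Equations (Haifa, 1998)*, Res. Notes Math., Vol. 410. Chapman & Hall/CRC, 2000, pp. 82–100.
4. Daniilidis A. and Georgiev P., Approximate convexity and submonotonicity. *J. Math. Anal. Appl.*, 2004, **291**, 292–301.
5. Ngai H. V. and Penot J.-P., Approximately convex functions and approximately monotonic operators. *Nonlinear Anal.*, 2007, **66**, 547–564.
6. Oettli W. and Théra M., On maximal monotonicity of perturbed mappings. *Boll. Un. Mat. Ital.*, 1995, **7**(9-A), 47–55.
7. Verona A. and Verona M. E., Regular maximal monotone operators and the sum theorem. *J. Convex Anal.*, 2000, **7**, 115–128.
8. Verona A. and Verona M. E., Regular maximal monotone multifunctions and enlargements. *J. Convex Anal.*, 2009, **16**, 1003–1009.
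9. Yang W., Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification. Preprint, 2026, arXiv:2609.10487.
10. Alizadeh M. H., Iusem A. N. and Sosa Sandoval W., Some recent results on premonotone operators. *J. Convex Anal.*, 2024, **31**, 853–866.
11. Rolewicz S., On the Rockafellar theorem for $\Phi^{\gamma(\cdot,\cdot)}$-monotone multifunctions. *Studia Math.*, 2006, **172**, 197–202.
12. Mordukhovich B. S., *Variational Analysis and Generalized Differentiation I*. Springer, Berlin, 2006.
13. Brøndsted A. and Rockafellar R. T., On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 1965, **16**, 605–611.
14. Deville R., Godefroy G. and Zizler V., *Smoothness and Renormings in Banach Spaces*. Longman, 1993.
15. Fitzpatrick S. and Phelps R. R., Some properties of maximal monotone operators on nonreflexive Banach spaces. *Set-Valued Anal.*, 1995, **3**, 51–69.
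16. Verona A. and Verona M. E., Remarks on subgradients and ε-subgradients. *Set-Valued Anal.*, 1993, **1**, 261–272.
17. Dvoretzky A., Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)*, 1961, pp. 123–160.
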